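# Handling missing outcomes in partially enrolled cluster-randomized trials: doubly-robust estimation, minimax rates, and enrollment requirements

Claude

*Autonomous unpublished manuscript*

**Summary.** In cluster-randomized trials (CRTs), outcome missingness can depend on the composition of the whole cluster, including members who never enroll. We study what can then be learned about the average treatment effect. Each of $m$ clusters has a known number $N$ of members, of whom $M<N$ are enrolled by uniform sampling. Outcomes are bounded and missing at random given the covariates of all $N$ members, and intracluster correlation is unrestricted. The missingness propensity and the outcome regression depend on other members through $d$ cluster means. They have Hölder smoothness $\alpha$ and $\beta$, both exceeding half the number of their arguments. We construct a jackknifed doubly-robust estimator whose error is at most a constant times
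$$m^{-1/2}+r^{\alpha+\beta}+r^{\min(\alpha,\beta)}\sigma^{1/2}m^{-1/4},\qquad \sigma^2=\frac1M-\frac1N,\qquad r=\frac1M+\frac{\sigma}{\sqrt{\log m}}.$$
This is the minimax rate whenever $d\ge2$ or $|\alpha-\beta|<1$. In those cases it determines the enrollment needed for root-$m$ estimation. When the last two terms are $o(m^{-1/2})$, the estimator is asymptotically equivalent to an oracle that knows the cluster means. For $d\ge2$, the last term reveals a limit to double robustness: making one nuisance function more than one derivative smoother than the other does not reduce the required enrollment further.

## 1. Introduction

In a cluster-randomized trial (CRT), an outcome and the chance that it is recorded can both depend on who else belongs to the cluster. A clinic that serves sicker patients may have worse outcomes and may also be more likely to lose its follow-up data. Such losses can affect single participants or entire clusters (Chang and Wang, 2023).

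Building on Prague et al. (2016), Wang, Li and Wang (2024) handle this dependence through a restricted missing-at-random (rMAR) assumption that conditions on the covariates of the entire cluster. When every member is enrolled, they obtain doubly-robust inference under arbitrary intracluster correlation. When only a sample is enrolled, the covariates of non-participants are unavailable. They then assume that a participant's own covariates and the recorded cluster-level covariates suffice. Their results leave open the case where dependence on cluster composition and non-participation occur together.

In that case, cluster composition is a confounder measured with sampling error. Corrections are well known for linear models (Deaton, 1985; Lüdtke et al., 2008). Methods for nonlinear problems use a known error distribution (McCaffrey, Lockwood and Setodji, 2013) or expansions in the error variance (Battistin and Chesher, 2014; Evdokimov and Zeleneev, 2023). Here the error distribution is unknown and differs between clusters, and the true cluster means need not have a density. To our knowledge, no optimal rate was available for this problem.

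We make three contributions for uniform enrollment with known cluster size, and smooth nuisance functions that involve $d$ cluster means.

1. We construct a doubly-robust estimator that corrects for the sampling error using only the enrollment design. It needs no model for the covariates or their correlation.
2. We prove that it attains the minimax rate, including logarithmic factors. This holds when both smoothness indices exceed half the dimension, and either $d\ge2$ or the indices differ by less than one.
3. We derive consequences for design: the enrollment needed for root-$m$ estimation, the identification error caused by even one non-participant per cluster, and the cost of not recording $N$.

## 2. Notation and assumptions

There are $m\ge3$ clusters. Each has $N$ members, and a set $S_i$ of $M$ members is enrolled in cluster $i$, where $3\le M<N$. The cluster receives treatment $A_i\in\{0,1\}$. Member $j$ has an outcome $Y_{ij}\in[0,1]$ and an indicator $R_{ij}$ that this outcome would be recorded upon enrollment.

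We distinguish two sets of baseline covariates, which may overlap. The vector $B_{ij}\in[0,1]^p$, $p\ge0$, holds individual-level and cluster-level covariates that act directly. The vector $X_{ij}\in[0,1]^d$, $d\ge1$, acts through the cluster mean $\bar X_i=N^{-1}\sum_{j=1}^NX_{ij}$. We write
$$Z_{ij}=(B_{ij},\bar X_i),\qquad D=p+d.$$
Let $\mathbf B_i$ collect all covariates of all $N$ members. Let $\mathbf W_i$ consist of $A_i$, $\mathbf B_i$ and all $(R_{ij},Y_{ij})$. We observe $A_i$ and the unlabeled records $(B_{ij},X_{ij},R_{ij},R_{ij}Y_{ij})$ for $j\in S_i$. Thus $\bar X_i$ is not observed. Except in Section 5, $N$ is known.

**Assumption 1** (Super-population). The $\mathbf W_i$ are independent and identically distributed. Members of a cluster are identically distributed, in the sense that the law of $(A_i,Z_{ij},R_{ij},Y_{ij})$ does not depend on $j$.

**Assumption 2** (Cluster randomization). $A_i$ is independent of $\mathbf B_i$, and $\pi_a=P(A_i=a)\in(0,1)$ is known.

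**Assumption 3** (rMAR given the whole cluster). Given $(A_i,\mathbf B_i)$, each $R_{ij}$ is independent of the outcomes in cluster $i$. Moreover,
$$P(R_{ij}=1\mid A_i=a,\mathbf B_i)=\kappa_a(Z_{ij}),\qquad E[Y_{ij}\mid A_i=a,\mathbf B_i]=\eta_a(Z_{ij}).$$

**Assumption 4** (Uniform sampling). The $S_i$ are independent simple random samples of size $M$, drawn independently of the $\mathbf W_i$.

**Assumption 5** (Smoothness and positivity). For constants $\alpha,\beta>0$ and $\Lambda\ge4$, we have $\|\kappa_a\|_{C^\alpha}\le\Lambda$, $\|\eta_a\|_{C^\beta}\le\Lambda$ and $\kappa_a\ge1/\Lambda$ on $[0,1]^D$. Here $C^\zeta$ is the Hölder space with $\lceil\zeta\rceil-1$ derivatives.

Assumption 3 is the rMAR assumption of Wang, Li and Wang (2024), with cluster means as the summary of the other members. For categorical covariates and exchangeable members, this summary loses nothing, because $X_{ij}$ can list the category indicators. The assumptions do not otherwise restrict the distribution of the covariates or the correlation within a cluster.

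Our target is $\Delta=\mu_1-\mu_0$, where $\mu_a=E[Y_{ij}\mid A_i=a]$. Let $\mathcal P$ be the set of laws satisfying Assumptions 1–5, and define the minimax risk
$$\mathcal R=\inf_{\widetilde\Delta}\ \sup_{\mathcal P}\ E|\widetilde\Delta-\Delta|.$$
Put $\gamma=\min(\alpha,\beta)$, $\bar\gamma=\max(\alpha,\beta)$, and
$$\sigma^2=\frac1M-\frac1N,\qquad r=\frac1M+\frac\sigma{\sqrt{\log m}},\qquad \rho=r^{\alpha+\beta}+r^\gamma\sigma^{1/2}m^{-1/4}.\tag{1}$$
The sampling error of an enrolled mean has size $\sigma$. The quantity $r$ is the finest scale at which the trial can resolve dependence on $\bar X_i$. Constants in $\lesssim$ and $\asymp$ depend only on $(p,d,\alpha,\beta,\Lambda,\pi_1)$.

## 3. Doubly-robust estimation with unobserved cluster composition

A natural strategy is to adjust for the enrolled mean in place of $\bar X_i$. This leaves a bias that no choice of learner removes.

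**Proposition 1.** There is a law in $\mathcal P$ such that, for every summary $C_{ij}$ of the enrolled covariates attached to a participant $j$,
$$\big|E\big[E[Y_{ij}\mid R_{ij}=1,A_i=1,C_{ij}]\big]-\mu_1\big|\gtrsim\sigma^2.$$

The adjusted mean in Proposition 1 is the target of a standard doubly-robust estimator whose nuisance models are correct given $C_{ij}$. When $M\le N/2$, such an estimator needs $M\gtrsim\sqrt m$ to be root-$m$ consistent.

Our estimator has three steps. We describe it for $\alpha,\beta>D/2$. This is the range in which each nuisance function could be learned faster than $m^{-1/4}$ if $\bar X_i$ were observed, as the machine-learning result of Wang, Li and Wang (2024) requires. The constants $c_0,c_1,\Lambda'$ are specified in Supplementary Material A.

First, we construct a nearly unbiased substitute for $f(Z_{ij})$. For a participant $j$ and a set $T$ of other participants, let
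$$\bar X_{ijT}=\frac1N\Big\{X_{ij}+\frac{N-1}{|T|}\sum_{j'\in T}X_{ij'}\Big\}.$$
This would equal $\bar X_i$ if $T$ contained all $N-1$ other members. We therefore extrapolate in $1/|T|$ to $1/(N-1)$. Set $K=\lceil\min(c_0\log m,M/8)\rceil$ and, for $l=0,\dots,K$,
$$g=\max\Big\{1,\Big\lfloor\frac{\min\{N-M,(M-1)/2\}}K\Big\rfloor\Big\},\qquad t_l=M-1-lg,\qquad a_l=\prod_{l'\ne l}\frac{(N-1)^{-1}-t_{l'}^{-1}}{t_l^{-1}-t_{l'}^{-1}}.\tag{2}$$
The substitute is
$$\mathcal J_{ij}f=\sum_{l=0}^Ka_l\binom{M-1}{t_l}^{-1}\sum_{T\subset S_i\setminus\{j\},\ |T|=t_l}f(B_{ij},\bar X_{ijT}).$$
This is a generalized jackknife (Quenouille, 1956; Schucany, Gray and Owen, 1971) whose order grows with $m$. For an observed variable $V$, write
$$\widehat P(Vf)=\frac1{mM}\sum_{i=1}^m\sum_{j\in S_i}V_{ij}\,\mathcal J_{ij}f.$$

Second, we fit the nuisance functions among those on which the extrapolation is accurate. Let $e_k(z)=\exp(\iota k^\top z)$ for $k\in\mathbb Z^D$, where $\iota^2=-1$. For $f=\sum_kf_ke_k$, put $\|f\|_s^2=\sum_k(1+|k|^2)^s|f_k|^2$. With $\Omega=c_1/r$ and $\delta=(\gamma-D/2)/2$, define
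$$\mathcal F_\zeta=\Big\{\text{real-valued }f=\sum_{|k|_\infty\le\Omega}f_ke_k:\ \|f\|_{\zeta-\delta}\le\Lambda'\Big\},\qquad\zeta\in\{\alpha,\beta\}.$$
Fix an arm $a$ and let $H_{ij}=I\{A_i=a\}R_{ij}/\pi_a$. We estimate $1/\kappa_a$ and $\eta_a$ by
$$\widehat w\in\arg\min_{f\in\mathcal F_\alpha}\{\widehat P(Hf^2)-2\widehat P(f)\},\qquad \widehat\eta\in\arg\min_{f\in\mathcal F_\beta}\{\widehat P(Hf^2)-2\widehat P(HYf)\}.\tag{3}$$

Finally, we compute
$$\widehat\mu_a=\widehat P(\widehat\eta)+\widehat P(HY\widehat w)-\widehat P(H\widehat w\widehat\eta),\qquad\widehat\Delta=\widehat\mu_1-\widehat\mu_0.$$
In the last term, the jackknife acts on the product $\widehat w\widehat\eta$.

**Theorem 1.** Suppose Assumptions 1–5 hold.

1. If $\alpha,\beta>D/2$, then $\sup_{\mathcal P}E|\widehat\Delta-\Delta|\lesssim m^{-1/2}+\rho$ for all $m,M,N$.
2. For arbitrary $\alpha,\beta>0$, use the norm $\|\cdot\|_0$ in both classes and take $c_0=1/16$. If $M\le m^{1/(4D+8\bar\gamma)}$, then $\sup_{\mathcal P}E|\widehat\Delta-\Delta|\lesssim r^{\alpha+\beta}$.

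The term $r^{\alpha+\beta}$ expresses double robustness, since it is the product of the two approximation errors. The remaining term in $\rho$ arises because noise in the cluster means also slows the estimation of the smoother nuisance function.

For inference, write $\widehat\Delta=m^{-1}\sum_i\widehat\psi_i$, where $\widehat\psi_i$ collects the terms of cluster $i$. Set $\widehat{Var}(\widehat\Delta)=m^{-2}\sum_i(\widehat\psi_i-\widehat\Delta)^2$. An oracle that knows $\bar X_i$ and both nuisance functions would average $\psi_i=\psi_i(1)-\psi_i(0)$, where
$$\psi_i(a)=\frac1M\sum_{j\in S_i}\Big[\frac{I\{A_i=a\}}{\pi_a}\frac{R_{ij}\{Y_{ij}-\eta_a(Z_{ij})\}}{\kappa_a(Z_{ij})}+\eta_a(Z_{ij})\Big].$$

**Theorem 2.** Let $\alpha,\beta>D/2$. Along any sequence of sizes and laws in $\mathcal P$ with $m\to\infty$ and $\sqrt m\,\rho\to0$,
$$\widehat\Delta=\frac1m\sum_{i=1}^m\psi_i+o_p(m^{-1/2}).$$
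If also $Var(\psi_i)$ is bounded away from zero, then $\{\widehat{Var}(\widehat\Delta)\}^{-1/2}(\widehat\Delta-\Delta)\xrightarrow{d}N(0,1)$.

Under these conditions, not observing the cluster means has no first-order cost relative to the oracle.

**Remark 1.** No enumeration of subsets is needed. For $f=e_k$, the inner sum in $\mathcal J_{ij}f$ is a multiple of an elementary symmetric polynomial and can be computed by recursion. Each problem in (3) minimizes a quadratic over one ellipsoid. It is therefore a trust-region problem, which is tractable even when the quadratic is not convex.

## 4. Minimax optimality and enrollment requirements

**Theorem 3.** For all $\alpha,\beta>0$, we have $\mathcal R\gtrsim m^{-1/2}+r^{\alpha+\beta}$. If $d\ge2$, then $\mathcal R\gtrsim m^{-1/2}+\rho$. If $\alpha,\beta>D/2$ and either $d\ge2$ or $|\alpha-\beta|<1$, then, uniformly in $m,M,N$,
$$\mathcal R\asymp m^{-1/2}+r^{\alpha+\beta}+r^{\min(\alpha,\beta)}\sigma^{1/2}m^{-1/4}.$$

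**Corollary 1.**

1. For all $\alpha,\beta>0$, the largest difference in $\Delta$ between two laws in $\mathcal P$ with the same observed-data distribution is of order $M^{-(\alpha+\beta)}$.
2. Under the conditions of the last statement of Theorem 3, let $m\to\infty$ with $M\le N/2$. Then $\mathcal R=O(m^{-1/2})$ if and only if $M/M^*$ is bounded away from zero, where
$$M^*=\max\Big\{\frac{m^{1/(\alpha+\beta)}}{\log m},\ \Big(\frac m{(\log m)^{2\gamma}}\Big)^{1/(2\gamma+1)}\Big\}.$$
Theorem 2 applies when $M/M^*\to\infty$.

The first part holds even for $M=N-1$, so one non-participant per cluster is enough to lose point identification. The second part shows that modest enrollment makes this loss negligible. For example, if $\alpha=\beta=2$ and $D\le3$, enrollment of order $m^{1/4}/\log m$ suffices. Adjustment for enrolled covariates needs at least order $m^{1/2}$.

Corollary 1 also limits the usual exchange of smoothness between nuisance functions. For $d\ge2$, the exponent of $m$ in $M^*$ is
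$$\frac1{\min\{\alpha+\beta,\ 2\min(\alpha,\beta)+1\}}.$$
The smoother function compensates for the rougher one by at most one derivative. For $\alpha\le\beta$, the laws that establish the last term of the rate share one propensity function and have linear outcome regressions. That term therefore remains a worst-case lower bound even when the propensity is known and a linear outcome model is correct.

## 5. Missing cluster-population sizes

The weights in (2) use $N$. Wang, Li and Wang (2024) allow a non-informative $N$ to be missing. When missingness depends on cluster composition, this has a price.

**Proposition 2.** Suppose $N$ is not recorded and is known only to equal $N_0$ or $2N_0$, where $N_0>M$. For all $\alpha,\beta>0$, there are two laws satisfying Assumptions 1–5, one for each value of $N$, with the same observed-data distribution and with treatment effects that differ by $\gtrsim1/N_0$.

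Here $N$ is constant across clusters and hence non-informative. Neither more clusters nor more smoothness improves the order of this error.

## 6. Discussion

We have shown that rMAR given the whole cluster can be retained under uniform within-cluster sampling. Point identification fails at fixed enrollment. For sufficiently smooth nuisance functions, however, root-$m$ inference is recovered with enrollment that grows slowly with the number of clusters.

Several ingredients come from earlier work. Replacing an unobserved function by an unbiased substitute is the corrected-score idea (Nakamura, 1990). Extrapolating from noisier versions of the data is the idea of simulation-extrapolation (Cook and Stefanski, 1994), and Jiao and Han (2020) show why jackknife subsample sizes should be well separated. The first criterion in (3) is the Riesz regression loss of Chernozhukov et al. (2021). Product-form bias and paired perturbations of two nuisance functions appear in Robins et al. (2008, 2009) for exactly observed confounders.

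The closest rate results are those of Tian, Kong and Valiant (2017) and Vinayak et al. (2019). They found the resolutions $1/M$ and $(M\log m)^{-1/2}$ for estimating a binomial mixing distribution in Wasserstein distance. That problem concerns linear functionals and a known noise law. Here the functional is nonlinear, the noise law is unknown, and sampling is from a finite population. The last term of our rate has no counterpart in their results.

Two-stage targeted maximum likelihood estimation (Balzer et al., 2023) avoids cluster composition by adjusting within each cluster. It relies on weak dependence within clusters and needs respondents in each cluster. Our lower bounds use clusters whose members share one response indicator and one outcome, which arbitrary intracluster correlation permits. The construction for the last term also uses a cluster mean that varies very little between clusters. Faster rates may be possible if these features are excluded.

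We have not determined the minimax rate for large $M$ in two cases: $d=1$ with $|\alpha-\beta|\ge1$, and $\min(\alpha,\beta)\le D/2$. We assumed common cluster sizes and known smoothness. The tuning constants were chosen for the proofs, and we have not studied finite-sample performance numerically.

---

# Supplementary Material

Section A lists standard facts and tuning constants. Section B gives three lemmas, and Section C proves the main results.

## A. Standard facts and tuning constants

Write $L=N-M$ and $n_0=\min(L,M)$. From (1),
$$\frac{n_0}{2M^2}\le\sigma^2\le\frac{n_0}{M^2}\le\frac1M,\qquad\frac1M\le r\le2,\qquad\sigma\le r\sqrt{\log m}.$$
We fix an arm and drop the subscript $a$. Let $G$ be the law of $Z_{ij}$, let $\|\cdot\|_G$ be the $L_2(G)$ norm, and put $w=1/\kappa$. Then $\|w\|_{C^\alpha}\lesssim1$. We use four standard facts.

**(F1)** For $s>D/2$, we have $\|f\|_\infty\lesssim\|f\|_s$ and $\|f\tilde f\|_s\lesssim\|f\|_s\|\tilde f\|_s$ (Adams and Fournier, 2003).

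**(F2)** Suppose $\|f\|_{C^\zeta}\lesssim1$ on $[0,1]^D$, $0\le s<\zeta$ and $\Omega>0$. There is a real trigonometric polynomial $f^\circ$ with frequencies $|k|_\infty\le\Omega$ such that $\|f^\circ\|_s\lesssim1$ and $\sup_{[0,1]^D}|f-f^\circ|\lesssim\Omega^{-\zeta}$. One takes a de la Vallée Poussin sum of a periodic extension of $f$ (Nikol'skii, 1975).

**(F3)** Draw $t$ numbers without replacement from a finite population in an interval of length $b$. Their centered sum is sub-Gaussian with variance proxy $tb^2/4$ (Hoeffding, 1963). Its $L_q$ norm is therefore at most a universal constant times $b\sqrt{qt}$, for $q\ge1$.

**(F4)** (Le Cam's two-point bound.) Suppose two laws in $\mathcal P$ have single-cluster observed distributions with $\chi^2$ divergence at most $1/(2m)$. Then $\mathcal R$ is at least one quarter of the difference between their treatment effects.

We choose $\Lambda'$ so large that the approximants in (F2) satisfy $w^\circ\in\mathcal F_\alpha$ and $\eta^\circ\in\mathcal F_\beta$. Except in Theorem 1(2), we take
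$$\tau=\frac1{8\bar\gamma},\qquad c_0=\frac{\tau\delta}{32}\le\frac1{16}.$$
Note that $28^K\lesssim m^{4c_0}$ and $\sigma/\sqrt K+1/M\le(c_0^{-1/2}+4)r$. We then choose $c_1\in(0,1]$ so small that, for all $|k|_\infty\le2\Omega$, the bound in Lemma 1(2) below is at most
$$e^{-K/c_0}\le m^{-1}+e^{-M/(8c_0)}\lesssim m^{-1}+r^{2\bar\gamma}.\tag{A1}$$

## B. Auxiliary results

**Lemma 1.** Let $1\le K\le(M-1)/2$, and let $E_j$ denote expectation given $\mathbf W_i$ and $j\in S_i$. There is a constant $C$, depending only on $d$, such that:

1. $|\mathcal J_{ij}e_k|\le28^K$;
2. $|E_j\mathcal J_{ij}e_k-e_k(Z_{ij})|\le\{C|k|(\sigma/\sqrt K+1/M)\}^{K+1}$;
3. $E_j|\mathcal J_{ij}e_k-e_k(Z_{ij})|^2\le C^2|k|^2\sigma^2$ whenever $|k|\sigma\le1/C$.

*Proof.* The definition of $g$ gives
$$\tfrac14\min(L,M-1)\le Kg\le\min\{(M-1)/2,\ K+n_0\}.$$
In particular, $t_l\ge M/3$. We can write
$$a_l=\prod_{l'\ne l}\frac{t_l(N-1-t_{l'})}{(N-1)(t_l-t_{l'})},\qquad\text{where}\quad\frac{t_l(N-1-t_{l'})}{N-1}\le\min(L,M-1)+Kg\le5Kg.$$
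Hence $|a_l|\le(5K)^K/\{l!(K-l)!\}$ and $\sum_l|a_l|\le(10K)^K/K!\le28^K$. This proves part 1.

Let $k_X$ be the last $d$ coordinates of $k$. Assign to each member $j'\ne j$ the number $(N-1)k_X^\top X_{ij'}/N$. Consider a population of $n$ of these numbers, consisting of either all other members ($n=N-1$) or the other participants ($n=M-1$). Let $U_t$ be the mean of a simple random sample of size $t$ minus the population mean.

We need two properties of $U_t$. First, $E[U_t^q]$ is a polynomial in $1/t$ of degree at most $q$, for $1\le t\le n$. To see this, center the numbers and expand the $q$th power. A tuple with $v\le q$ distinct indices is sampled with probability $t(t-1)\cdots(t-v+1)/\{n(n-1)\cdots(n-v+1)\}$. Dividing this by $t^q$ gives such a polynomial.

Second, apply (F3) to the sample or to its complement, whichever is smaller. Since $\min(t_l,n-t_l)\le2n_0+K$, the $L_q$ norm of $U_{t_l}$ is at most a constant times $|k|\sqrt q\,(\sigma+\sqrt K/M)$. Using $q!\ge(q/e)^q$, we obtain
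$$\sum_l|a_l|\frac{E|U_{t_l}|^q}{q!}\le\Big\{C'|k|\Big(\frac\sigma{\sqrt K}+\frac1M\Big)\Big\}^q,\qquad q\in\{K,K+1\}.\tag{B1}$$

For part 2, take $n=N-1$. Under $E_j$, a uniform subset of the other participants is a simple random sample of the other members. Therefore
$$E_j\mathcal J_{ij}e_k=e_k(Z_{ij})\sum_la_lE[\exp(\iota U_{t_l})].$$
Expand the exponential to degree $K$. The $a_l$ are Lagrange weights, so they evaluate each polynomial $E[U_t^q]$, $q\le K$, exactly at $t=N-1$. There $U_t=0$, so only the constant term survives. The remainder is bounded by (B1) with $q=K+1$.

For part 3, condition on $S_i$ and take $n=M-1$. With $\widetilde Z=(B_{ij},\bar X_{ij,S_i\setminus\{j\}})$,
$$\mathcal J_{ij}e_k=e_k(\widetilde Z)\sum_la_lE[\exp(\iota U_{t_l})].$$
For $1\le q\le K$, the sum $\sum_la_lE[U_{t_l}^q]$ is the value at $1/(N-1)$ of a polynomial of degree at most $q$. The scheme (2) of order $q$ gives the same value. We may therefore apply (B1) with $q$ in place of $K$.

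Since $1/M\le\sqrt2\sigma$, the degree-$q$ Taylor term is at most $(3C'|k|\sigma)^q$ in modulus. The remainder obeys the same bound with $q=K+1$. Summing the geometric series gives $|\mathcal J_{ij}e_k-e_k(\widetilde Z)|\le6C'|k|\sigma$ when $6C'|k|\sigma\le1$. Finally, (F3) gives $E_j|e_k(\widetilde Z)-e_k(Z_{ij})|^2\lesssim|k|^2\sigma^2$. ∎

For $V\in\{1,H,HY\}$, define
$$P(Vf)=E[V_{ij}f(Z_{ij})],\qquad P_m(Vf)=\frac1{mM}\sum_i\sum_{j\in S_i}V_{ij}f(Z_{ij}).$$
By Assumptions 2 and 3, $P(Hf)=\int\kappa f\,dG$ and $P(HYf)=\int\kappa\eta f\,dG$. Let $\mathcal T$ be the span of $\{e_k:|k|_\infty\le2\Omega\}$. The next two lemmas assume $\alpha,\beta>D/2$.

**Lemma 2.** Let $\zeta\in\{\alpha,\beta\}$, $s=\zeta-\delta$ and $\Gamma_\zeta=\sigma+m^{4c_0}\sigma^{\zeta-\gamma+\delta/2}$.

1. For each $\lambda\in(0,1]$ there is a random variable $\Xi_\lambda$ with $E\Xi_\lambda^2\lesssim\lambda^{-D/(2s)}$ such that
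$$\sqrt m\,|(P_m-P)(Vf)|\le\Xi_\lambda(\|f\|_G+\sqrt\lambda\,\|f\|_s)\quad\text{for all }f\in\mathcal T.$$
2. With suprema over $f\in\mathcal T$ such that $\|f\|_s\le1$,
$$E_j\sup_f|\mathcal J_{ij}f-f(Z_{ij})|^2\lesssim\Gamma_\zeta^2,\qquad E\sup_f|(\widehat P-P_m)(Vf)|\lesssim m^{-1/2}\Gamma_\zeta+m^{-1}+r^{2\bar\gamma}.$$

*Proof.* Put $b_k=(1+|k|^2)^{-s}$. Part 1 is an effective-dimension argument as in Zhang (2005). Choose a basis $(\phi_l)$ of $\mathcal T$ that is orthonormal for $\|\cdot\|_s$ and orthogonal in $L_2(G)$, and let $\nu_l=\|\phi_l\|_G^2$. By the Cauchy–Schwarz inequality, the stated bound holds with
$$\Xi_\lambda^2=m\sum_l\frac{|(P_m-P)(V\phi_l)|^2}{\nu_l+\lambda}.$$
Independence of clusters and Jensen's inequality within clusters give $E\Xi_\lambda^2\lesssim\sum_l\nu_l/(\nu_l+\lambda)$.

The functions $\sqrt{b_k}\,e_k$ form another orthonormal basis. Their squared $L_2(G)$ norms equal $b_k$ for every $G$. Thus $(b_k)$ is a doubly stochastic transform of $(\nu_l)$. By concavity,
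$$\sum_l\frac{\nu_l}{\nu_l+\lambda}\le\sum_k\frac{b_k}{b_k+\lambda}\lesssim\lambda^{-D/(2s)}.$$

For part 2, set $v_k=|k|^2\sigma^2$ if $|k|\sigma\le1/C$, and $v_k=m^{8c_0}$ otherwise. Lemma 1 gives $E_j|\mathcal J_{ij}e_k-e_k(Z_{ij})|^2\lesssim v_k$. Since $s-D/2=\zeta-\gamma+\delta$,
$$\sum_kb_kv_k\lesssim\sigma^2+\sigma^{2s-D}\log(e/\sigma)+m^{8c_0}\sigma^{2s-D}\lesssim\Gamma_\zeta^2.$$
Also, $(\widehat P-P_m)(Ve_k)$ has variance $\lesssim v_k/m$, and its mean is controlled by (A1). For any linear functional $\ell$, we have $\sup_f|\ell(f)|^2\le\sum_kb_k|\ell(e_k)|^2$. Both claims follow because $\sum_kb_k\lesssim1$. ∎

**Lemma 3.** Let $x_\alpha=\|\widehat w-w\|_G$ and $x_\beta=\|\widehat\eta-\eta\|_G$. With $s=\zeta-\delta$ and $\lambda_\zeta=m^{-2s/(2s+D)}$,
$$Ex_\zeta^2\lesssim r^{2\zeta}+\lambda_\zeta+m^{-1/2}\Gamma_\zeta,\qquad\zeta\in\{\alpha,\beta\}.$$

*Proof.* Up to additive constants, the population versions of the criteria in (3) are $\int\kappa(f-w)^2dG$ and $\int\kappa(f-\eta)^2dG$. We treat the second, since the argument for the first is identical. Comparing $\widehat\eta$ with $\eta^\circ$ gives
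$$x_\beta^2\lesssim r^{2\beta}+|(\widehat P-P)\{H(\widehat\eta^2-\eta^{\circ2})\}|+|(\widehat P-P)\{HY(\widehat\eta-\eta^\circ)\}|.\tag{B2}$$
By (F1) and (F2), both $\widehat\eta^2-\eta^{\circ2}$ and $\widehat\eta-\eta^\circ$ lie in $\mathcal T$, have $\|\cdot\|_s\lesssim1$, and have $\|\cdot\|_G\lesssim x_\beta+r^\beta$.

Split $\widehat P-P$ into $P_m-P$ and $\widehat P-P_m$. By Lemma 2(1), the first part contributes $\lesssim m^{-1/2}\Xi_\lambda(x_\beta+r^\beta+\sqrt\lambda)$. Absorbing $x_\beta$ into the left side leaves $\Xi_\lambda^2/m+r^{2\beta}+\lambda$. At $\lambda=\lambda_\beta$, we have $E\Xi_\lambda^2/m\lesssim\lambda_\beta$. Lemma 2(2) bounds the second part. ∎

## C. Proofs

### C.1 Proof of Theorem 1

Since $\mu=\int\eta\,dG$ and $\kappa w=1$,
$$\widehat\mu-\mu=(\widehat P-P)(\widehat\eta+HY\widehat w-H\widehat w\widehat\eta)-\int\kappa(\widehat w-w)(\widehat\eta-\eta)\,dG.\tag{C1}$$

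*Part 1.* By (F1) and Lemma 2 with $\zeta=\gamma$ and $\lambda=1$, the first term has expected absolute value $\lesssim m^{-1/2}(1+\Gamma_\gamma)+r^{2\bar\gamma}$. The expected absolute value of the second is at most $(Ex_\alpha^2\,Ex_\beta^2)^{1/2}$.

Suppose first that $M<m^\tau$. Then $m^{-1/2}(1+\Gamma_\zeta)\lesssim m^{-1/4}\le r^{2\bar\gamma}$, and $\lambda_\zeta\le m^{-1/2}$. Lemma 3 gives $Ex_\zeta^2\lesssim r^{2\zeta}$. Both terms in (C1) are therefore $\lesssim r^{\alpha+\beta}$ in expected absolute value.

Now suppose that $M\ge m^\tau$. All $o(\cdot)$ terms below are uniform as $m\to\infty$. Since $\sigma\le m^{-\tau/2}$ and $\sigma\le r\sqrt{\log m}$,
$$\Gamma_\zeta\le\sigma+r^{\zeta-\gamma}(\log m)^{(\zeta-\gamma)/2}m^{-\tau\delta/8}=\sigma+o(r^{\zeta-\gamma})=o(1).$$
Also $\lambda_\zeta=o(m^{-1/2})$. The inequality $(\bar\gamma-\delta)/\bar\gamma\ge(\gamma-\delta)/\gamma>D/(2\gamma)$ gives $\lambda_{\bar\gamma}\le m^{-\bar\gamma/(\alpha+\beta)}$.

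By Lemma 3, the rougher nuisance function has mean squared error $\lesssim r^{2\gamma}+o(m^{-1/2})$. The smoother one has mean squared error
$$\lesssim r^{2\bar\gamma}+\lambda_{\bar\gamma}+m^{-1/2}\{\sigma+o(r^{\bar\gamma-\gamma})\}\lesssim r^{\alpha+\beta}+o(m^{-1/2}).$$
Multiply the first of these two bounds by $r^{2\gamma}$ and the second by $o(m^{-1/2})$. This yields
$$Ex_\alpha^2\,Ex_\beta^2\lesssim\rho^2+r^{2\gamma}m^{-\bar\gamma/(\alpha+\beta)}+r^{\alpha+\beta}m^{-1/2}+o(m^{-1}).\tag{C2}$$
The two middle terms are weighted geometric means of $r^{2(\alpha+\beta)}$ and $m^{-1}$. Thus the right side is $\lesssim\rho^2+m^{-1}$, which proves part 1.

*Part 2.* Members of the two classes, and products of two members, have bounded Fourier coefficients by the Cauchy–Schwarz inequality. They involve $\lesssim M^D$ frequencies, since $\Omega\le M$. By Lemma 1(1) and (A1),
$$E|(\widehat P-P)(Ve_k)|\lesssim m^{-1/4}+e^{-2M}.$$
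The expected supremum of $|(\widehat P-P)(Vf)|$ over all these functions is therefore
$$\lesssim M^D(m^{-1/4}+e^{-2M})\lesssim M^{-2\bar\gamma}\le r^{2\bar\gamma}.$$
The comparison (B2) and its analogue for $\widehat w$ remain valid and give $Ex_\zeta^2\lesssim r^{2\zeta}$. The claim follows from (C1). ∎

### C.2 Proof of Theorem 2

The condition $\sqrt m\,\rho\to0$ implies $M\ge m^\tau$ eventually. Hence $\Gamma_\gamma\to0$, and $x_\alpha,x_\beta\to0$ in probability. By (C2), the integral in (C1) is $o_p(m^{-1/2})$. By Lemma 2(2), replacing $\widehat P$ with $P_m$ in (C1) changes it by $o_p(m^{-1/2})$.

Let $f$ be any of $\widehat\eta-\eta^\circ$, $\widehat w-w^\circ$ and $\widehat w\widehat\eta-w^\circ\eta^\circ$, and put $s=\gamma-\delta$. Then $\|f\|_s\lesssim1$ and $\|f\|_G=o_p(1)$. For fixed $\lambda$, Lemma 2(1) bounds $\sqrt m\,|(P_m-P)(Vf)|$ by $o_p(1)$ plus a variable with mean $\lesssim\lambda^{1/2-D/(4s)}$. Letting $\lambda\to0$ shows that it is $o_p(1)$.

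We may thus replace $(\widehat w,\widehat\eta)$ with $(w^\circ,\eta^\circ)$. By (F2) and Chebyshev's inequality, we may then replace these with $(w,\eta)$. This proves the expansion. The $\psi_i$ are uniformly bounded, so the Lindeberg central limit theorem applies when their variance stays away from zero.

For the variance estimator, $m^{-1}\sum_i(\widehat\psi_i-\psi_i)^2$ is bounded by a constant times the sum over arms of
$$O_p(\Gamma_\gamma^2)+P_m\{(\widehat w-w^\circ)^2+(\widehat\eta-\eta^\circ)^2\}+r^{2\gamma},$$
by the first bound in Lemma 2(2). The middle term is $o_p(1)$ by (F1) and Lemma 2(1). Hence $m\widehat{Var}(\widehat\Delta)-Var(\psi_i)=o_p(1)$, and Slutsky's theorem completes the proof. ∎

### C.3 Proof of Theorem 3

*Step 1: a feature of the cluster that participants do not reveal.* We define a law $Q$ for the covariates. Covariates not mentioned are zero.

Put $N'=\min(N,2M)$ and $n_g=\lfloor N/N'\rfloor$, so that $n_g/N\ge1/(4M)$. Form $N'$ disjoint groups of size $n_g$ uniformly at random, and give each group an independent fair bit. The first coordinate of $X_{ij}$ is the bit of member $j$'s group, or zero if $j$ is in no group. If $n_+$ bits equal one, the first coordinate of $\bar X_i$ is $n_gn_+/N$.

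Let $\mathcal G$ be generated by the grouping, $S_i$, and the bits of groups that contain a participant. At least $N'-M=n_0$ bits remain independent and fair given $\mathcal G$.

Set $\omega=4\sqrt{(\log m)/n_0}$ if this is at most $\pi/2$, and $\omega=\pi$ otherwise. Define $h(x)=\cos(\omega Nx_1/n_g)$, and abbreviate $h(\bar X_i)=\cos(\omega n_+)$ by $h$. Its frequency satisfies
$$\omega N/n_g\le\min\{4\pi M,\ 32\sqrt{\log m}/\sigma\}\lesssim1/r.\tag{C3}$$
For any $t$, we have $|E_Q[\exp(\iota tn_+)\mid\mathcal G]|\le|\cos(t/2)|^{n_0}$. Use this at $t=\omega$ and $t=2\omega$, together with $\cos x\le e^{-x^2/2}$ on $[0,\pi/2]$. This gives
$$|E_Q[h\mid\mathcal G]|\le m^{-2},\qquad|E_Q[h^2\mid\mathcal G]-E_Qh^2|\le m^{-2},\qquad Var_Q(h)\ge1/4.\tag{C4}$$
If $\omega=\pi$, then $h^2=1$ and the first two quantities are exactly zero.

*Step 2: a second cluster mean.* If $d\ge2$, let $\xi_1,\dots,\xi_N$ be independent with density $8\cos^2(4\pi x)$ on $[-1/8,1/8]$, independently of everything else. Let $\bar\xi$ be their mean. For $0\le u\le1/4$, let the second coordinate of $X_{ij}$ be
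$$1/2+\xi_j-\bar\xi+uh.$$
The second coordinate of $\bar X_i$ is then $1/2+uh$. Let $\mathcal O$ be generated by $\mathcal G$ and the participants' covariates. We claim that
$$E_Q\big[(E_Q[F\mid\mathcal O])^2\big]\lesssim m^{-4}+u^2/\sigma^2\quad\text{for }F\in\{h,\ h^2-E_Qh^2\}.\tag{C5}$$
If $d=1$, we take $u=0$, and (C5) follows from (C4).

To prove the claim, condition on $\mathcal G$. Let $q_n$ be the density of the participants' second coordinates given $n_+=n$, and let $\bar q=E_Q[q_{n_+}\mid\mathcal G]$. Add $v$ to each participant's $\xi_j$ and $-vM/L$ to each non-participant's. This preserves $\bar\xi$ and shifts every observed second coordinate by $v$.

The square root of the density of $\xi_j$ is Lipschitz with compact support. Squared Hellinger distance is subadditive over independent coordinates and does not increase under maps. Therefore
$$\int(\sqrt{q_n}-\sqrt{q_{n'}})^2\lesssim u^2(M+M^2/L)=u^2/\sigma^2.$$
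By convexity, the same bound holds with $\bar q$ in place of $q_{n'}$.

Bayes' formula and $|F|\le1$ give $|E_Q[F\mid\mathcal O]-E_Q[F\mid\mathcal G]|\le E_Q[|q_{n_+}-\bar q|\mid\mathcal G]/\bar q$. By the Cauchy–Schwarz inequality,
$$\int\frac{(E_Q[|q_{n_+}-\bar q|\mid\mathcal G])^2}{\bar q}\le4E_Q\Big[\int(\sqrt{q_{n_+}}-\sqrt{\bar q})^2\ \Big|\ \mathcal G\Big]\lesssim u^2/\sigma^2.$$
Together with (C4), this proves (C5).

*Step 3: pairs of laws.* In each law below, all members of a cluster share one response indicator $R$ and one binary outcome $Y$. These are independent given the covariates and treatment. We take $\kappa_0=\eta_0=1/2$. The covariate law is $Q$ unless stated otherwise.

For a pair of laws, let $p_\pm(o)$ be the density of the covariates relative to $Q$ times the conditional probability that $(A,R,RY)=o$. In each pair these are bounded below by a positive constant. The observed data are a function of the information in $\mathcal O$ and $(A,R,RY)$. Hence
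$$\chi^2\lesssim\sum_oE_Q\big[(E_Q[p_+(o)-p_-(o)\mid\mathcal O])^2\big].\tag{C6}$$
Let $c>0$ be a small constant, and put $\epsilon_\alpha=cr^\alpha$ and $\epsilon_\beta=cr^\beta$. By (C3), all functions below satisfy Assumption 5 when $c$ is small enough.

(a) Take $\kappa_1=1/2$ and $\eta_{1,\pm}=1/2\pm c/\sqrt m$. Then $\chi^2\lesssim c^2/m$, and (F4) gives $\mathcal R\gtrsim m^{-1/2}$. This bound absorbs the $O(m^{-2})$ corrections below.

(b) Take $u=0$ and
$$\kappa_1=\frac{1+\epsilon_\alpha h}2,\qquad\eta_{1,\pm}=\frac12\pm\frac{\epsilon_\beta h}{2(1+\epsilon_\alpha h)}.$$
Then $\kappa_1\eta_{1,\pm}=\kappa_1/2\pm\epsilon_\beta h/4$. By (C5) and (C6), $\chi^2\lesssim c^2m^{-4}$. The effects differ by
$$\epsilon_\beta\Big|E_Qh-\epsilon_\alpha E_Q\frac{h^2}{1+\epsilon_\alpha h}\Big|\ge\epsilon_\beta(\epsilon_\alpha/8-m^{-2}).$$
Thus $\mathcal R\gtrsim r^{\alpha+\beta}$.

(c) Let $d\ge2$ and $u=c\sigma^{1/2}m^{-1/4}$. With $z=\epsilon_\alpha E_Qh^2$, take
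$$\kappa_1=(1+\epsilon_\alpha h)/2,\qquad\eta_{1,\pm}(x)=1/2\pm c(x_2-1/2-uz).$$
Each $p_+(o)-p_-(o)$ is a bounded constant multiple of
$$u(1+\epsilon_\alpha h)(h-z)=u\{(1-\epsilon_\alpha z)h+\epsilon_\alpha(h^2-E_Qh^2)\}.$$
By (C5) and (C6), $\chi^2\lesssim u^2(m^{-4}+u^2/\sigma^2)\lesssim c^2/m$. The effects differ by $2cu|E_Qh-z|\ge2cu(\epsilon_\alpha/4-m^{-2})$. Thus $\mathcal R\gtrsim r^\alpha\sigma^{1/2}m^{-1/4}$.

(d) With the same $u$, let $\ell(x)=c(x_2-1/2-uE_Qh)$. Give the covariates density $1\pm\ell(\bar X_i)$ relative to $Q$, and take
$$\kappa_{1,\pm}=\frac1{2(1\pm\ell)},\qquad\eta_1=\frac{1+\epsilon_\beta h}2.$$
For treated clusters with $R=1$, we have $p_+=p_-$. For every other $o$, the difference is a bounded constant multiple of $u(h-E_Qh)$. Again $\chi^2\lesssim c^2/m$. The effects differ by $cu\epsilon_\beta Var_Q(h)$. Thus $\mathcal R\gtrsim r^\beta\sigma^{1/2}m^{-1/4}$.

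*Step 4: matching the bounds.* Parts (a)–(d) prove the lower bounds. For $d\ge2$, they match Theorem 1(1).

It remains to show that $\rho\lesssim m^{-1/2}+r^{\alpha+\beta}$ when $b=|\alpha-\beta|<1$. If $M<m^\tau$, this follows from $m^{-1/4}\le r^{2\bar\gamma}$. Otherwise $\sigma/r^b\le\sigma^{1-b}(\log m)^{b/2}\lesssim1$, and so
$$r^\gamma\sigma^{1/2}m^{-1/4}=(r^{\alpha+\beta}m^{-1/2})^{1/2}(\sigma/r^b)^{1/2}\lesssim r^{\alpha+\beta}+m^{-1/2}.\qquad∎$$

### C.4 Proof of Corollary 1

For part 1, use pair (b) with $\omega=\pi$, $\epsilon_\alpha=cM^{-\alpha}$ and $\epsilon_\beta=cM^{-\beta}$. The frequency of $h$ is at most $4\pi M$, so Assumption 5 holds. Since $E_Q[h\mid\mathcal O]=0$, the observed distributions coincide. The effects differ by $\gtrsim M^{-(\alpha+\beta)}$.

Conversely, two laws with the same observed distribution have effects within $2\mathcal R$ for every $m$. Letting $m\to\infty$ in Theorem 1(2) gives the matching bound.

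For part 2, $M\le N/2$ gives $\sigma^2\asymp1/M$ and $r\gtrsim(M\log m)^{-1/2}$. The latter bound is sharp when $M\gtrsim\log m$, which holds if $M/M^*$ is bounded away from zero. Requiring each term of $\rho$ to be $O(m^{-1/2})$ gives the two entries of $M^*$. The same calculation gives $\rho=o(m^{-1/2})$ when $M/M^*\to\infty$. ∎

### C.5 Proof of Propositions 1 and 2

As in Section C.3, members share one $(R,Y)$, and $\kappa_0=\eta_0=1/2$. Let $U\in[-1,1]$ be an affine function of the first cluster mean with slope at most two. Take
$$\kappa_1=(1+cU)/2,\qquad\eta_1=\varphi(U),\qquad\varphi(t)=\frac1{2(1+ct)}.$$
For small $c$, Assumption 5 holds. Moreover, $\kappa_1\eta_1=1/4$ and $\varphi''\ge c^2/8$ on $[-1,1]$.

For Proposition 1, use the grouped covariates of Step 1, and let $U$ be the first cluster mean minus $1/2$. The adjusted mean equals $E\varphi(E[U\mid C_{ij}])$, whereas $\mu_1=E\varphi(U)$. By strong convexity, their difference is at least a constant times
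$$E\,Var(U\mid C_{ij})\ge E\,Var(U\mid\mathcal G)\ge\frac{n_0n_g^2}{4N^2}\ge\frac{\sigma^2}{64}.$$

For Proposition 2, let the first coordinates $X_{ij1}$ be independent fair bits and all other covariates be zero. Put $U=N_0^{-1}\sum_{j=1}^N(X_{ij1}-1/2)$. Given the participants' covariates, $U$ has mean $N_0^{-1}\sum_{j\in S_i}(X_{ij1}-1/2)$ for both values of $N$. Since $\kappa_1$ and $\kappa_1\eta_1$ are affine in $U$, the observed distributions coincide.

Passing from $N_0$ to $2N_0$ adds to $U$ an independent centered variable with variance $1/(4N_0)$. By strong convexity, this raises $\mu_1$ by at least $c^2/(64N_0)$. ∎
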